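\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\br}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\YCal}{\mathcal Y}
\newcommand{\TCal}{\mathcal T}
\newcommand{\NCal}{\mathcal N}
\newcommand{\proj}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}

\title{The Oracle Complexity of Nonconvex-Concave\\ Minimax Optimization without Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

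\begin{document}
\maketitle

\begin{abstract}
We study $\min_{x\in\br^d}\max_{y\in\YCal}f(x,y)$, where $f$ is only assumed to be $L$-Lipschitz and concave in $y$, and $\YCal$ is convex with diameter $D$. The goal is a $(\delta,\epsilon)$-Goldstein stationary point of $\Phi=\max_{y\in\YCal}f(\cdot,y)$. For initial gap $\Delta$ and gradient variance $\sigma^2$, we show that the first-order oracle complexity at high accuracy is
\[
\tilde\Theta\left(\frac{d^2(L^2+\sigma^2)D^2\Delta}{\delta^3\epsilon^3}\right).
\]
The upper bound holds in every dimension. The lower bounds hold for all randomized algorithms once $d$ exceeds a polylogarithmic threshold. They cover $\epsilon\le L/d$ when $\sigma\ge L$, and $\epsilon\le L/d^{7/2}$ even with exact values and gradients. A second algorithm shows that some polynomial relation between $\epsilon$ and $d$ is needed. The optimal method evaluates primal gradients only at the initial dual point, and uses gradient ascent only to estimate values. The lower bounds show that this is no loss: on suitable instances, a first-order oracle for $f$ tells little more than noisy values of $\Phi$.
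\end{abstract}

\section{Introduction}
Minimax problems began as the model of two-player zero-sum games, and they now describe many tasks in machine learning, from adversarial training to distributionally robust learning. In these tasks the minimizing player typically chooses the weights of a neural network. The maximizing player often faces a concave problem, such as reweighting the data.

This leads to the problem
\begin{equation}\label{prob}
\min_{x\in\br^d}\Phi(x),\qquad \Phi(x)=\max_{y\in\YCal}f(x,y),
\end{equation}
where $\YCal\subseteq\br^n$ is convex and compact and $f(x,\cdot)$ is concave. \citet{LJJ} analyzed two-timescale gradient descent ascent for this problem. Motivated by ReLU networks, they allowed $f$ to be nonsmooth and obtained an $O(\epsilon^{-8})$ bound for stationarity of the Moreau envelope of $\Phi$. They also asked for lower bounds.

Their analysis requires $f(\cdot,y)$ to be weakly convex. This excludes most ReLU models, since even $x\mapsto-\max\{x,0\}$ is not weakly convex. The assumption also does essential work. It guarantees that a primal gradient at an approximate maximizer is an approximate subgradient of $\Phi$, which is the fact that descent-ascent methods rely on.

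For minimization, weak convexity can be dropped by passing to Goldstein stationarity, and the optimal rate is known. Much less is known for Eq.~\eqref{prob}. \citet{SL} find a $(\delta,\epsilon)$-Goldstein stationary point of $\Phi$ with $O(d^{11/2}n\,\delta^{-5}\epsilon^{-8})$ stochastic function evaluations. We determine the optimal first-order rate at high accuracy, in all parameters and up to logarithmic factors.

Our results are stated in four theorems. Theorem~\ref{thm:upper} shows that Algorithms~\ref{alg:value} and~\ref{alg:outer} need $\tilde O(d^2\delta^{-3}\epsilon^{-3})$ stochastic gradients, for any $n$. Theorem~\ref{thm:stoch} gives a matching lower bound when $d\le L/\epsilon$. Theorem~\ref{thm:exact} gives the same lower bound for an exact oracle when $d\le(L/\epsilon)^{2/7}$, so the difficulty is not caused by noise. Finally, Theorem~\ref{thm:high} gives the bound $O(d^{3/2}\delta^{-3}\epsilon^{-7})$, which shows that the quadratic dependence on $d$ does not persist in very high dimension.

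\begin{algorithm}[t]\small
\caption{$\mathsf{Value}(x,j)$}\label{alg:value}
\begin{algorithmic}
\STATE $y_1\leftarrow y_0$.
\FOR{$t=1,\dots,2^j$}
\STATE $g_t\leftarrow G_y(x,y_t)$ and $y_{t+1}\leftarrow\proj_\YCal\big(y_t+Dg_t/(\sum_{i\le t}\|g_i\|^2)^{1/2}\big)$, with $0/0=0$.
\ENDFOR
\STATE $\bar y\leftarrow2^{-j}\sum_{t=1}^{2^j}y_t$.
\STATE \textbf{Return:} the mean of $2^j$ independent draws of $\langle G_y(x,y_0+\tau(\bar y-y_0)),\bar y-y_0\rangle$, $\tau\sim\mathrm{Unif}[0,1]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]\small
\caption{Outer loop}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, an estimator $\mathsf{Grad}$, parameters $r,S,B,T$.
\FOR{$k=0,\dots,T-1$}
\STATE $p_0\leftarrow x_k$, $u_1\leftarrow0$.
\FOR{$t=1,\dots,B$}
\STATE $g_t\leftarrow\mathsf{Grad}(p_{t-1}+\tau_tu_t)$ with $\tau_t\sim\mathrm{Unif}[0,1]$.
\STATE $p_t\leftarrow p_{t-1}+u_t$ and $u_{t+1}\leftarrow\proj_{\BB(0,r/B)}\big(u_t-rS^{-1}B^{-3/2}g_t\big)$.
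\ENDFOR
\STATE $x_{k+1}\leftarrow p_B$.
\ENDFOR
\STATE \textbf{Return:} $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

The proofs connect Eq.~\eqref{prob} with optimization from noisy function values, in both directions. For the upper bound, a logarithmic expected number of dual gradients gives a nearly unbiased estimate of $\Phi(x)-f(x,y_0)$. For the lower bounds, we encode a bounded function $A(x)$ as the value of a concave maximization problem whose oracle can be simulated almost entirely from noisy values of $A$. The two encodings are the main technical contribution.

\paragraph{Notation.} Norms are Euclidean or operator norms. We write $\BB(x,r)$ for a closed ball, $\proj$ for projection, and $[t]_a^b$ for the projection of $t$ onto $[a,b]$. The letters $c,C$ denote positive absolute constants that may change between statements. A tilde on $O,\Omega,\Theta$ hides powers of the logarithm $\iota$ in Eq.~\eqref{regime}.

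\section{Related Work}
Oracle complexity goes back to \citet{NY}, whose lower bound for nonsmooth convex problems uses many affine pieces that must be discovered one at a time. We use a version with random directions, as in \citet{WS}.

\paragraph{Nonconvex-concave setting.} For smooth objectives, Moreau stationarity can be reached with $\tilde O(\epsilon^{-3})$ gradients \citep{TJNO,LJJ20}. Matching lower bounds were obtained by \citet{PZL} and \citet{WGY}. The latter also prove an $\Omega(\epsilon^{-6})$ bound for stochastic zero-respecting methods. Nonsmooth weakly convex objectives are treated by \citet{RLLY} and \citet{LJJ}. The closest work is that of \citet{SL}, who drop weak convexity and give zeroth-order upper bounds. They allow constraints on $x$ and also study a saddle notion of stationarity, neither of which we consider.

\paragraph{Lipschitz minimization.} \citet{ZLJSJ} gave the first dimension-free bounds for the stationarity notion of \citet{Gol}. The online-to-nonconvex conversion of \citet{CMO} attains $O(\delta^{-1}\epsilon^{-3})$ with stochastic gradients, and \citet{Kor} showed that exact gradients do not improve this rate. With two-point value feedback, \citet{KS} obtained $O(d\delta^{-1}\epsilon^{-3})$, improving on \citet{LZJ}. Algorithm~\ref{alg:outer} is the conversion of \citet{CMO}, applied to a smoothed function as in \citet{KS}.

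\paragraph{Other settings.} Our estimator combines the one-point formula of \citet{FKM} with multilevel Monte Carlo \citep{Giles,BG}. \citet{ACJJS} applied multilevel estimation to the output of stochastic gradient descent. The factor $d^2$ for noisy values is familiar from derivative-free convex optimization \citep{Sha}. Our lower bounds also borrow sequentially revealed directions \citep{CDHS}, oracles that disclose a gradient component with small probability \citep{ACDFSW}, random Fourier features \citep{RR}, and min-wise hashing \citep{Bro}.

\section{Preliminaries and Technical Background}
An algorithm is given $\YCal$, a starting pair $(x_0,y_0)$ and the parameters below.

\begin{assumption}\label{as:f}
The function $f$ is $L$-Lipschitz on $\br^d\times\YCal$ and concave in $y$. The set $\YCal$ is convex and compact with diameter at most $D$, and $\Phi(x_0)-\inf\Phi\le\Delta$.
\end{assumption}

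Then $\Phi$ is $L$-Lipschitz. Let $\partial\Phi$ be its Clarke subdifferential.

\begin{definition}
Let $\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{x'\in\BB(x,\delta)}\partial\Phi(x')$. A point $x$ is $(\delta,\epsilon)$-stationary if $\dist(0,\partial_\delta\Phi(x))\le\epsilon$.
\end{definition}

We use two oracles, both queried at points of $\br^d\times\YCal$.

\begin{definition}
A stochastic gradient oracle returns, using fresh randomness, a vector $G(x,y)=(G_x,G_y)$ with $\EE\|G-\EE G\|^2\le\sigma^2$. The mean $\EE G_y$ is a supergradient of $f(x,\cdot)$ at $y$ of norm at most $L$, and $\EE G_x=\nabla_xf(x,y)$ whenever $f(\cdot,y)$ is differentiable at $x$.
\end{definition}

\begin{definition}
The exact local oracle returns the germ of $f$ at the query point, that is, $f$ up to equality on some neighborhood of that point.
\end{definition}

The germ determines the value of $f$ and all of its derivatives and subdifferentials. Throughout, we assume and write
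\begin{equation}\label{regime}
\epsilon\le L,\qquad\delta\le\min\{D,\Delta/L\},\qquad\bar L=\sqrt{L^2+\sigma^2},\qquad\iota=\log\frac{3d\bar LD\Delta}{\delta^2\epsilon^2}.
\end{equation}
For $h:\br^d\to\br$, let $h_r(x)=\EE h(x+ru)$ with $u$ uniform in the unit ball.

\begin{lemma}\label{lem:smooth}
Let $h$ be $L$-Lipschitz and let $w$ be uniform on the unit sphere. Then $|h_r-h|\le Lr$, and $h_r$ is differentiable with
\[
\nabla h_r(x)=\EE\nabla h(x+ru)=\tfrac dr\EE[h(x+rw)w]\in\partial_rh(x).
\]
Moreover, $\nabla h_r$ is $(L\sqrt d/r)$-Lipschitz and $\|\nabla h_r\|\le(\sqrt d/r)\sup|h|$.
\end{lemma}

The display is standard \citep{FKM,LZJ}. The last two claims follow from it, because $\EE|\langle w,e\rangle|\le d^{-1/2}$ for every unit vector $e$.

\section{Upper Bounds}
We apply Algorithm~\ref{alg:outer} with $r=\delta/2$ and two different estimators of $\nabla\Phi_r$.

\subsection{Main results}
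Let $j_*=\lceil2\log_2(64d\bar LD/(\delta\epsilon))\rceil$ and $\mathsf{Value}(x,-1)=0$. Define
\begin{equation}\label{grad}
\begin{aligned}
\hat V(x)&=\sum_{j=0}^{j_*}2^j\chi_j\big(\mathsf{Value}(x,j)-\mathsf{Value}(x,j-1)\big),\qquad\chi_j\sim\mathrm{Bernoulli}(2^{-j}),\\
\mathsf{Grad}(x)&=G_x(x+ru,y_0)+\tfrac dr\hat V(x+rw)\,w.
\end{aligned}
\end{equation}
Here $u,w$ are as in Lemma~\ref{lem:smooth}. All draws and runs use independent randomness, and the $j$th term is computed only if $\chi_j=1$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:f}, run Algorithm~\ref{alg:outer} with Eq.~\eqref{grad} and
\[
S=32\sqrt{j_*+1}\,d\bar LD/\delta,\qquad B=\lceil(8S/\epsilon)^2\rceil,\qquad T=\lceil8\Delta/(\delta\epsilon)\rceil.
\]
Then $\EE\dist(0,\partial_\delta\Phi(\hat x))\le\epsilon$, and the expected number of stochastic gradient evaluations is
\[
O\left(\frac{d^2(L^2+\sigma^2)D^2\Delta}{\delta^3\epsilon^3}\,\iota^2\right).
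\]
\end{theorem}

\begin{remark}\label{rem:markov}
Run the method with accuracy $\epsilon/4$ and stop it at four times the bound on its expected cost. By Markov's inequality, it then returns a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ within a deterministic budget of the same order.
\end{remark}

\begin{theorem}\label{thm:high}
Under Assumption~\ref{as:f}, there is an estimator with which Algorithm~\ref{alg:outer} achieves $\EE\dist(0,\partial_\delta\Phi(\hat x))\le\epsilon$ using $O(d^{3/2}\bar L^4L^2D^2\Delta\,\delta^{-3}\epsilon^{-7})$ stochastic gradient evaluations.
\end{theorem}

\subsection{Discussions}
The rate in Theorem~\ref{thm:upper} has a simple reading. There are $\Delta/(\delta\epsilon)$ descent steps of length $\delta$. Finding each direction takes $d$ values of $\Phi$ at accuracy $\delta\epsilon/\sqrt d$. Each such value takes $d\bar L^2D^2/(\delta\epsilon)^2$ ascent steps.

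The method also applies to the two-point value oracle of \citet{SL}, when $x$ is unconstrained. Replace $G_y$ by the two-point estimator for $f$ smoothed in $y$ at an arbitrarily small radius. Replace the first term of $\mathsf{Grad}$ by the two-point estimator for $f(\cdot,y_0)$ at radius $r$. Their second moments are $O(nL^2)$ and $O(dL^2)$ \citep[Lemma~D.1]{LZJ}, and the extra bias is arbitrarily small. The same proof gives $\tilde O(d^2n\,\delta^{-3}\epsilon^{-3})$ evaluations, in place of $O(d^{11/2}n\,\delta^{-5}\epsilon^{-8})$.

\subsection{Proof sketch}
Write $\Phi=f(\cdot,y_0)+V$. Gradients of the first term are available directly. The value $V(x)$ is a line integral of dual supergradients, and Algorithm~\ref{alg:value} estimates it with squared error $O(2^{-j})$ at cost $O(2^j)$. The product of the two does not depend on $j$. Hence the multilevel sum has logarithmic cost and variance, while its bias is that of the finest level. Appendix~\ref{app:upper} gives the details.

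\section{Lower Bounds}
The following results apply to every adaptive randomized algorithm. In particular, they apply to descent-ascent methods with any stepsizes.

\subsection{Main results}
Let $C_0$ be a sufficiently large absolute constant. In both theorems $\YCal$ is a Euclidean ball whose dimension $n$ depends only on the problem parameters.

\begin{theorem}\label{thm:stoch}
Suppose that $\sigma\ge L$ and $C_0\iota^4\le d\le L/\epsilon$. For every algorithm making at most
\[
c\,\frac{d^2\sigma^2D^2\Delta}{\delta^3\epsilon^3\,\iota^{13}}
\]
queries, there are an instance satisfying Assumption~\ref{as:f} and a stochastic gradient oracle for which the output is $(\delta,\epsilon)$-stationary with probability at most $1/4$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Suppose that $C_0\iota^4\le d\le(L/\epsilon)^{2/7}$. For every algorithm making at most
\[
c\,\frac{d^2L^2D^2\Delta}{\delta^3\epsilon^3\,\iota^{16}}
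\]
queries to the exact local oracle, there is an instance satisfying Assumption~\ref{as:f} for which the output is $(\delta,\epsilon)$-stationary with probability at most $1/4$. Here $n$ is polynomial in $d$, $\bar LD/(\delta\epsilon)$ and $\Delta/(\delta\epsilon)$.
\end{theorem}

Together with Remark~\ref{rem:markov}, these theorems give the following characterization.

\begin{corollary}
Let $d\ge C_0\iota^4$. Suppose that $\epsilon\le L/d^{7/2}$, or that $\epsilon\le L/d$ and $\sigma\ge L$. The number of stochastic gradients needed to find a $(\delta,\epsilon)$-stationary point with probability $1/2$, in the worst case over Assumption~\ref{as:f}, is $\tilde\Theta(d^2(L^2+\sigma^2)D^2\Delta\,\delta^{-3}\epsilon^{-3})$.
\end{corollary}

\subsection{Discussions}
An upper limit on $d$ is necessary in both theorems. For $\sigma\le L$, Theorem~\ref{thm:high} beats their bounds once $d$ exceeds $(L/\epsilon)^8$ by a polylogarithmic factor. We do not determine where the transition occurs, or the optimal power of $d$ beyond it. The lower bounds also need a large dual dimension, and we have not optimized the powers of $\iota$.

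\subsection{Proof sketch}
Appendix~\ref{app:chain} constructs $\Phi=U+A$, where $A$ is bounded and both parts have logarithmic Lipschitz constants. Reaching a stationary point requires finding about $\Delta/(\delta\epsilon)$ random keys in order. A constant fraction of them can be located only through $A$. If a value of $A$ with noise variance $s^2$ has price $s^{-2}$, then each of these keys costs $\tilde\Omega(d^2)$. It remains to encode $A$ so that one oracle call is worth a price of only $\tilde O(\Gamma^{-2})$, where $\Gamma\approx\bar LD/(\delta\epsilon)$.

\paragraph{Stochastic oracle.} We coil the primal space inside the dual unit ball, stretching lengths by a factor of about $d$, and write the values of $A$ along the coil. Across the coil, the dual gradient depends on a single value of $A$, which is observed with noise. Along the coil, the gradient is of order $1/d$, so an unbiased oracle can almost always withhold it.

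\paragraph{Exact oracle.} Here the noise must be part of the function. We place layers of affine pieces below $A$. The layer at depth $\gamma$ has about $\Gamma^2/\gamma^2$ pieces at each $x$, and their heights record $A$ with noise of size $\gamma$. The maximizing player can lift all of them at once, but an algorithm discovers one per query. The pieces live on small cubes, and of order $d$ cubes overlap at each point. Independent noise on these cubes could be averaged away, which would lose a factor of $d$. We therefore make neighboring cubes share their noise through a hidden random labeling.

\section{Conclusion}
We have characterized the high-accuracy complexity of Lipschitz nonconvex-concave minimax optimization up to logarithmic factors. In this regime the problem is as hard as optimization from noisy values, and a method built on value estimation is optimal. The remaining questions include the optimal rate in very high dimension, the rate under strong concavity, and the effect of a small dual dimension.

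\appendix
\section{Proofs for the Upper Bounds}\label{app:upper}
Throughout this section $r=\delta/2$. The first lemma is the argument of \citet{CMO}, with a bias term added.

\begin{lemma}\label{lem:outer}
Suppose that $\|\EE\,\mathsf{Grad}(x)-\nabla\Phi_r(x)\|\le\epsilon/8$ and $\EE\|\mathsf{Grad}(x)\|^2\le S^2$ for all $x$. With $B=\lceil(8S/\epsilon)^2\rceil$ and $T=\lceil8\Delta/(\delta\epsilon)\rceil$, Algorithm~\ref{alg:outer} satisfies $\EE\dist(0,\partial_\delta\Phi(\hat x))\le\epsilon$.
\end{lemma}
\begin{proof}
Consider epoch $k$. Let $\nabla_t=\nabla\Phi_r(p_{t-1}+\tau_tu_t)$ and $\bar\nabla=B^{-1}\sum_t\nabla_t$. All these points lie in $\BB(x_k,r)$, so $\bar\nabla\in\partial_\delta\Phi(x_k)$. Integrating along each step gives
\[
\EE[\Phi_r(x_{k+1})-\Phi_r(x_k)]=\EE\sum_t\langle\nabla_t,u_t\rangle\le\EE\sum_t\langle g_t,u_t\rangle+r\epsilon/8.
\]
With $\eta=rS^{-1}B^{-3/2}$, the projected updates satisfy $\sum_t\langle g_t,u_t-u\rangle\le\|u\|^2/(2\eta)+\frac\eta2\sum_t\|g_t\|^2$ for all $u\in\BB(0,r/B)$. Choosing $u$ opposite to $\sum_tg_t$ yields
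\[
\EE\sum_t\langle g_t,u_t\rangle\le\frac{rS}{\sqrt B}-r\,\EE\Big\|\frac1B\sum_tg_t\Big\|\le\frac{2rS}{\sqrt B}+\frac{r\epsilon}8-r\,\EE\|\bar\nabla\|.
\]
The last step splits $g_t-\nabla_t$ into its bias and a martingale difference. Thus $\EE\|\bar\nabla\|\le r^{-1}\EE[\Phi_r(x_k)-\Phi_r(x_{k+1})]+\epsilon/2$. Average over $k$ and use $\Phi_r(x_0)-\inf\Phi_r\le\Delta+Lr\le2\Delta$.
\end{proof}

\begin{lemma}\label{lem:value}
Let $V(x)=\Phi(x)-f(x,y_0)$. For all $j\ge-1$, we have $\|\mathsf{Value}(x,j)-V(x)\|_{L^2}\le4\bar LD2^{-j/2}$.
\end{lemma}
\begin{proof}
The case $j=-1$ follows from $0\le V\le LD$. For $j\ge0$, let $M=2^j$, let $y^*$ maximize $f(x,\cdot)$, and let $\eta_t$ be the stepsizes in Algorithm~\ref{alg:value}. They are nonincreasing. Omitting any initial zero gradients, we have
\[
\sum_t\langle g_t,y^*-y_t\rangle\le\frac{D^2}{2\eta_M}+\frac12\sum_t\eta_t\|g_t\|^2\le\frac32D\Big(\sum_t\|g_t\|^2\Big)^{1/2}.
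\]
By concavity, the nonnegative quantity $M(\Phi(x)-f(x,\bar y))$ is at most the right side plus a martingale with second moment at most $M\sigma^2D^2$. Hence $\|\Phi(x)-f(x,\bar y)\|_{L^2}\le\frac52\bar LD/\sqrt M$.

Any selection of supergradients of a Lipschitz concave function integrates along a segment to the difference of its values. Given $\bar y$, the returned number therefore has mean $f(x,\bar y)-f(x,y_0)$. Its variance is at most $\bar L^2D^2/M$. The triangle inequality completes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.} The sum defining $\hat V$ telescopes in expectation, so $|\EE\hat V-V|\le4\bar LD2^{-j_*/2}$. By Lemma~\ref{lem:value}, its $j$th term has second moment at most $100\bar L^2D^2$. The terms are independent, so $\EE\hat V^2\le125(j_*+1)\bar L^2D^2$. Each term uses at most three gradients in expectation.

Apply Lemma~\ref{lem:smooth} to $f(\cdot,y_0)$ and to $V$. The bias of $\mathsf{Grad}$ is at most $(d/r)\,4\bar LD2^{-j_*/2}\le\epsilon/8$. Its second moment is at most $2\bar L^2+250(j_*+1)(d\bar LD/r)^2\le S^2$. Lemma~\ref{lem:outer} applies, and the expected cost is $O(TBj_*)$ with $j_*=O(\iota)$. \qed

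\paragraph{Proof of Theorem~\ref{thm:high}.} Set $\omega=\epsilon r/(32\sqrt d)$, $\nu=\omega/L$, $\mu=\omega/D^2$, $\ell=L\sqrt d/\nu$ and $\gamma=\epsilon^2/(1024\ell)$. Define
\[
\tilde f(x,y)=\EE f(x+\nu u,y)-\tfrac\mu2\|y-y_0\|^2,\qquad\Psi=\max_{y\in\YCal}\tilde f(\cdot,y).
\]
Then $|\Psi-\Phi|\le2\omega$. By Lemma~\ref{lem:smooth}, $\|\nabla\Psi_r-\nabla\Phi_r\|\le\epsilon/16$, and both $\Psi_r$ and $\tilde f(\cdot,y)$ have $\ell$-Lipschitz gradients.

To evaluate $\mathsf{Grad}(x)$, draw $x'$ uniformly from $\BB(x,r)$. The $\mu$-strongly concave function $\tilde f(x',\cdot)$ has stochastic supergradients with second moment at most $4\bar L^2$, each costing one query. After $M$ steps, projected ascent with weighted averaging has expected error at most $8\bar L^2/(\mu M)$ \citep{LSB}. So we obtain $\hat y$ with expected error at most $\gamma$ using $M=O(d^{3/2}\bar L^2L^2D^2\delta^{-2}\epsilon^{-4})$ steps. Return $G_x(x'+\nu u,\hat y)$ with a fresh $u$. This vector has mean $\bar g=\EE\nabla_x\tilde f(x',\hat y)$ and second moment at most $\bar L^2$.

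For any $e\in\br^d$, take expectations in $\Psi(x'+e)\ge\tilde f(x'+e,\hat y)$ to get
\[
\Psi_r(x+e)\ge\Psi_r(x)-\gamma+\langle\bar g,e\rangle-\tfrac\ell2\|e\|^2.
\]
Therefore $\langle\bar g-\nabla\Psi_r(x),e\rangle\le\gamma+\ell\|e\|^2$ for all $e$, which gives $\|\bar g-\nabla\Psi_r(x)\|\le2\sqrt{\ell\gamma}=\epsilon/16$. Lemma~\ref{lem:outer} applies with $S=\bar L$, and the cost is $O(TBM)$. \qed

\section{A Hard Function for Noisy Values}\label{app:chain}
\subsection{Construction}
Fix integers $J,m\ge1$, and put $d_0=2Jm$, $K=25J$ and $\delta_0=1/(50K)$.

We build binary trees, in which ``node'' means internal node. The tree $\TCal_0$ is a single leaf. The root of $\TCal_{j+1}$ has a leaf as its right child. Its left child is a node whose two subtrees are copies of $\TCal_j$. These two new nodes have \emph{scale} $2^j$. The scales in $\TCal_j$ then sum to $j2^j$.

The nodes of $\TCal_J$ have depths $q=0,\dots,2J-1$, and those of depth $q$ have a common scale $\ell^{(q)}$. There are $2^{J-1}$ nodes of depth $2J-1$. They have scale one, and we call them \emph{deep}. List the tree in order from left to right as leaf $1$, node $1$, leaf $2$, \dots, node $Q$, leaf $Q+1$. Node $Q$ is the root. Leaf $s$ lies in the left subtree of node $s$ and in the right subtree of node $s-1$, whenever these nodes exist.

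Split $x\in\br^{d_0}$ into blocks $x^{(q)}\in\br^m$, one for each depth. Give each node $s$ an independent uniform \emph{key} $v_s\in\{\pm m^{-1/2}\}^m$. If $s$ has depth $q$ and scale $\ell_s$, put
\[
\rho_s(x)=\|x^{(q)}/\ell_s-v_s\|,\qquad H_s=6\sum_{b>s}\ell_b.
\]
The same formula gives $H_0=6J2^J$. Attach to leaf $s$ and node $s$ the functions
\[
\phi_s=H_s+\ell_s+\ell_s[\rho_s]_{1/8}^5,\qquad w_s=H_s+K\ell_s[8\rho_s-3]_{-1}^1,
\]
and let $\phi_{Q+1}=0$. Define recursively
\[
F_b=\min\{F_{\mathrm{left}},\max\{w_b,F_{\mathrm{right}}\}\},\qquad F=F_Q,
\]
where $F_{\mathrm{left}}$ and $F_{\mathrm{right}}$ are the functions at the two children of $b$.

Note that $H_s+\ell_s\le\phi_s\le H_{s-1}$. The scales in the subtree of $b$ sum to at most $2J\ell_b$, and the next node after this subtree has scale at most $2\ell_b$. So every leaf below $b$ takes values within $24J\ell_b$ of $H_b$. By induction,
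\begin{equation}\label{order}
H_b-K\ell_b<F_{\mathrm{right}}\le H_b,\qquad H_b+\ell_b\le F_{\mathrm{left}}<H_b+K\ell_b,\qquad F_{\mathrm{right}}\le F_b\le F_{\mathrm{left}}.
\end{equation}

Define $F^0$ in the same way, but replace $\phi_s$ by the constant $H_s+1$ for every deep $s$. Eq.~\eqref{order} still holds. Both functions are nonnegative and $8K$-Lipschitz, and $0\le F-F^0\le5$. For both, we have the following locality property:
\begin{equation}\label{local}
\text{if $\rho_b(x)\ge\tfrac12$, then $w_b(x)=H_b+K\ell_b$ and $F_b(x)=F_{\mathrm{left}}(x)$.}
\end{equation}
Finally, let
\[
P(x)=30K\sum_q\big(\|x^{(q)}\|-2\ell^{(q)}\big)_+,\qquad\chi(x)=\Big[5-\max_q\|x^{(q)}\|/\ell^{(q)}\Big]_0^1.
\]
Set $\hat U=F^0+P$ and $\hat A=\chi\cdot(F-F^0)$. Let $U=\hat U_{\delta_0}$ and $A=\hat A_{\delta_0}$ be their ball averages. Then $U$ is $O(J^2)$-Lipschitz. The function $A$ takes values in $[0,5]$, is $17K$-Lipschitz, and vanishes for $\|x\|\ge6\cdot2^J$. Its gradient is $O(K^2\sqrt{d_0})$-Lipschitz. Also $U+A\ge0$ and $(U+A)(0)\le6J2^J$.

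\begin{lemma}\label{lem:nostat}
If $\rho_Q(x)>1/2$, then $\dist(0,\partial_{\delta_0}(U+A)(x))\ge1/(3J)$.
\end{lemma}
\begin{proof}
It suffices to find $u$ with $\|u\|\le\sqrt{2J}$ and $\langle\nabla(\hat U+\hat A),u\rangle\le-1/2$ almost everywhere on $\mathcal B=\BB(x,2\delta_0)$. Indeed, this inequality passes to averages and convex hulls.

Suppose first that $\|x^{(q)}\|\ge3\ell^{(q)}$ for some $q$. Let $u$ equal $-x^{(q)}/\|x^{(q)}\|$ in that block and zero elsewhere. On $\mathcal B$, the derivative of $P$ along $u$ is at most $-27K$. This suffices because $F^0+\hat A$ is $25K$-Lipschitz.

Otherwise $\hat U+\hat A=F+P$ on $\mathcal B$, and $\rho_b<5$ there for all $b$. Each $w_b$ varies by at most $32K\delta_0<1$ on $\mathcal B$. Follow a path from the root by the following rule.
\begin{itemize}
\item If $w_b>H_b$ throughout $\mathcal B$, go left. By Eq.~\eqref{order}, $F_b=\min\{F_{\mathrm{left}},w_b\}$ on $\mathcal B$.
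\item Otherwise $w_b<H_b+1$ throughout $\mathcal B$, and we go right. Here $F_b=\max\{w_b,F_{\mathrm{right}}\}$ on $\mathcal B$.
\end{itemize}
Since $\rho_Q(x)>1/2$, the first step is to the left, and the path ends at a leaf $s\le Q$. It turns left at node $s$, so $\rho_s>3/8$ on $\mathcal B$.

At each point of $\mathcal B$, either $F=\phi_s$, or $F=F_b=w_b$ for a node $b$ on the path. In the second case Eq.~\eqref{order} forces $1/4<\rho_b<1/2$. Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence, at almost every point of $\mathcal B$, we have $\nabla F=a\nabla(\ell_b\rho_b)$ for some $a\ge1$ and some node $b$ on the path with $\rho_b>1/4$ at that point.

The nodes on the path use different blocks. For each such node with $\rho_b(x)\ge1/5$, let the corresponding block of $u$ be the unit vector from $x^{(q)}$ toward $\ell_bv_b$. Set all other blocks to zero. Since $2\delta_0<1/500$, we get $\langle\nabla F,u\rangle\le-1/2$ almost everywhere on $\mathcal B$. Moreover $\langle\nabla P,u\rangle\le0$, because for $x'\in\mathcal B$ with $\|x'^{(q)}\|\ge2\ell_b$,
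\[
\langle x'^{(q)},\ell_bv_b-x^{(q)}\rangle\le\|x'^{(q)}\|\big(\ell_b+2\delta_0-\|x'^{(q)}\|\big)<0.\qedhere
\]
\end{proof}

\subsection{The priced oracle}
The \emph{priced oracle} answers three kinds of queries at a point $x$:
\begin{itemize}
\item A \emph{free} query returns the restriction of $U$ to $\BB(x,\delta_0)$, at price $0$.
\item A \emph{noisy} query returns $A(x)$ plus fresh centered Gaussian noise of a chosen variance. Its price is the reciprocal of that variance.
\item A \emph{full} query returns the restriction of $A$ to $\BB(x,\delta_0)$, at price $m^2$.
\end{itemize}

\begin{proposition}\label{prop:price}
Let $N\ge1$ and $m\ge C\log(2^JN)$. Consider an algorithm whose expected number of priced queries is at most $N$ and whose expected total price is at most $c2^Jm^2$. Its output satisfies $\rho_Q\le1/2$ with probability at most $1/5$, where the probability includes the keys.
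\end{proposition}
\begin{proof}
Stop the algorithm before it exceeds $50$ times either budget. This changes the success probability by at most $1/25$. Count the output as a last free query, so that there are at most $N'=50N+1$ queries.

Say that $x$ \emph{hits} $s$ if $\rho_s(x)\le3/5$. The inequality $\|z-v_s\|\le3/5$ implies $z\ne0$ and $\langle v_s,z\rangle\ge\frac45\|z\|$. By Hoeffding's inequality, a point independent of $v_s$ hits $s$ with probability at most $e^{-m/4}$. Let $\tau_s$ be the first time that a query hits $s$, and set $\tau_0=0$.

An answer at $x$ depends only on $\hat U$ and $\hat A$ on $\BB(x,2\delta_0)$. The key $v_s$ enters these functions only through $w_s$ and $\phi_s$. By Eq.~\eqref{local}, answers before time $\tau_s$ are unchanged if $w_s$ is frozen at the constant $H_s+K\ell_s$. Answers before time $\tau_{s-1}$ do not involve $\phi_s$, since leaf $s$ lies in the right subtree of node $s-1$.

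\emph{Keys are hit in order.} For $s\ge2$, the query points up to and including time $\min\{\tau_{s-1},\tau_s\}$ agree with those of a run that does not depend on $v_s$. Hence $\PP(\tau_s\le\tau_{s-1},\ \tau_s<\infty)\le N'e^{-m/4}$. Except with probability $QN'e^{-m/4}\le1/100$, success therefore implies $\tau_1<\dots<\tau_Q<\infty$.

\emph{A deep key is rarely cheap.} Fix a small constant $c_1<1$. For a deep node $s$, let $E_s$ be the event that $\tau_{s-1}<\tau_s<\infty$ and that the queries at times in $[\tau_{s-1},\tau_s)$ have total price at most $c_1m^2$. Condition on the other keys and on the internal randomness of the algorithm.

Run the algorithm with $w_s$ frozen. Stop it when a query would bring the price paid from time $\tau_{s-1}$ onward above $c_1m^2$, and record that last query point without answering. Let $Z$ be the transcript. On $E_s$, some point recorded in $Z$ hits $s$.

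In this run only noisy answers from time $\tau_{s-1}$ onward depend on $v=v_s$. Indeed, $F^0$ no longer involves $v$, and a full query is not affordable after that time. Let $A_v$ be the modified function $A$, and let $v^i$ be $v$ with its $i$th sign flipped. Write $z=x^{(2J-1)}$. The map $t\mapsto[\sqrt t]_{1/8}^5$ is $4$-Lipschitz, so the flip changes $\phi_s(x)$ by at most $16|z_i|/\sqrt m$. It makes no change if $\|z\|\ge6$. The tree is $1$-Lipschitz in each leaf value, so Jensen's inequality gives
\[
\sum_{i=1}^m\big(A_v(x)-A_{v^i}(x)\big)^2\le C/m\qquad\text{for all }x,v.
\]
Let $\PP_v$ be the law of $Z$ given $v$. By the chain rule for relative entropy and the price limit, $\sum_i\mathrm{KL}(\PP_v\|\PP_{v^i})\le Cc_1m$. The coordinates $v(i)$ are independent, and therefore
\[
I(v;Z)\le\sum_iI\big(v(i);Z\mid(v(j))_{j\ne i}\big)\le\sum_i\EE\,\mathrm{KL}(\PP_v\|\PP_{v^i})\le Cc_1m.
\]
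If $Z$ and $v$ were independent, a hit would have probability at most $N'e^{-m/4}$. Data processing for the indicator of a hit now gives
\[
\PP(E_s)\le\frac{Cc_1m+\log2}{m/4-\log N'}\le\frac1{20}.
\]

\emph{Conclusion.} Take $c=c_1/200$, so that the total price is at most $2^{J-2}c_1m^2$. If all keys are hit in order, the intervals $[\tau_{s-1},\tau_s)$ are disjoint. At least half of the $2^{J-1}$ events $E_s$ must then occur. By Markov's inequality this has probability at most $1/10$. Finally, $1/25+1/100+1/10<1/5$.
\end{proof}

\subsection{Choice of parameters}\label{app:scale}
Under the hypotheses of either lower bound, $\Delta/(\delta\epsilon)\ge L/\epsilon\ge d\ge C_0\iota^4$. Let $J$ be the largest integer with $30000J^32^J\delta\epsilon\le\Delta$, and put
\[
m=\lfloor c_0d/\iota^3\rfloor,\qquad\alpha=5000J^2\delta\epsilon.
\]
The absolute constant $c_0$ is chosen small, and then $C_0$ is chosen large. We have $1\le J\le2\iota$ and $d_0\le4c_0d/\iota^2$. Also $m\ge c_0C_0\iota/2$, so Proposition~\ref{prop:price} applies to the query counts below, all of which are $e^{O(\iota)}$. Moreover,
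\begin{equation}\label{count}
\frac{2^Jm^2}{\alpha^2}=\Omega\left(\frac{d^2\Delta}{\delta^3\epsilon^3\iota^{13}}\right).
\end{equation}

Suppose that $\bar f$ is concave in $y$ and that $\max_{\|y\|\le1}\bar f(\cdot,y)=U+A$. Let $\YCal=\BB(0,D/2)$ and $(x_0,y_0)=(0,0)$. Ignoring the last $d-d_0$ coordinates of $x$, define
\begin{equation}\label{rescale}
f(x,y)=\alpha\bar f(\delta_0x/\delta,\,2y/D).
\end{equation}
This multiplies primal gradients by $4J\epsilon$, and dual gradients by $2\alpha/D\le10^4J^2\epsilon$. The initial gap is at most $6J2^J\alpha\le\Delta$. By Lemma~\ref{lem:nostat}, every $(\delta,\epsilon)$-stationary point $x$ satisfies $\rho_Q(\delta_0x/\delta)\le1/2$. It remains to construct $\bar f$ and to simulate its oracle at a low price.

\section{Stochastic Gradient Oracle}\label{app:stoch}
We first construct the coil. The point of the next lemma is that its constants do not depend on the dimension or the radius of the ball.

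\begin{lemma}\label{lem:coil}
For every closed ball $\Omega\subset\br^{d_0}$, there are $n$ and a $4$-Lipschitz map $h$ from $\Omega$ to the unit sphere of $\br^n$ with the following properties. For each $y$ in $\NCal=\{y:\dist(y,h(\Omega))<c\}$, the function $\|h(\cdot)-y\|$ has a unique minimizer $\pi(y)\in\Omega$, and $\pi$ is continuous. On $\NCal^\circ=\pi^{-1}(\operatorname{int}\Omega)$, the maps $\pi$ and $\dist^2(\cdot,h(\Omega))$ are smooth, with first and second derivatives of norm at most $C$.
\end{lemma}
\begin{proof}
Let $h(x)=M^{-1/2}(\cos\langle\omega_j,x\rangle,\sin\langle\omega_j,x\rangle)_{j\le M}$, with independent standard Gaussian vectors $\omega_j$. For unit vectors $u_i$,
\[
\|D^kh(x)[u_1,\dots,u_k]\|^2=\frac1M\sum_j\prod_{i\le k}\langle\omega_j,u_i\rangle^2.
\]
As $M\to\infty$, this converges almost surely, uniformly in the $u_i$. The limit is $1$ for $k=1$ and at most $15$ for $k\le3$. Likewise, $\|h(x)-h(x')\|^2$ converges to $2-2e^{-\|x-x'\|^2/2}$ uniformly on $\Omega^2$. So we can fix $h$ with
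\[
\|D^kh\|\le4\ \ (k=1,2,3),\qquad Dh^\top Dh\succeq\tfrac12I,\qquad\|h(x)-h(x')\|\ge c'\min\{\|x-x'\|,1\}\ \text{ on }\Omega^2.
\]
Here $c'$ is absolute. For $\|x-x'\|\le1/10$, the last bound follows from the first two by Taylor's theorem.

If $c$ is small, two minimizers for the same $y\in\NCal$ are within distance $2c/c'$. On the segment between them $\|h-y\|\le c+8c/c'\le1/16$. The Hessian of $\frac12\|h(\cdot)-y\|^2$ is then at least $I/4$ on that segment, which proves uniqueness. Continuity follows by compactness.

On $\NCal^\circ$, the point $x=\pi(y)$ solves $\Xi(x,y):=Dh(x)^\top(h(x)-y)=0$. There $D_x\Xi\succeq I/4$, and the first and second derivatives of $\Xi$ are bounded by absolute constants. Apply the implicit function theorem and differentiate $\Xi(\pi(y),y)=0$ twice to bound $D\pi$ and $D^2\pi$. The chain rule gives the bounds for $\|h(\pi(y))-y\|^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:stoch}.} Let $\Gamma=\sigma D/(2\alpha)\ge1$ and $\nu=c_2/(Kd_0)$, with a small absolute constant $c_2\le1$. Apply Lemma~\ref{lem:coil} to a ball $\Omega$ whose interior contains the support of $A(\nu\,\cdot)$. Let $\theta(y)=\vartheta(\dist^2(y,h(\Omega)))$, where $\vartheta$ is a fixed smooth cutoff with $\vartheta(0)=1$ and $\vartheta=0$ on $[c^2/2,\infty)$. Define
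\[
\psi(y)=\theta(y)A(\nu\pi(y))\quad\text{on }\NCal^\circ,\qquad\psi=0\quad\text{elsewhere}.
\]
The function $\psi$ vanishes near every point outside $\NCal^\circ$. The function $A(\nu\,\cdot)$, its gradient and the Lipschitz constant of its gradient are all $O(1)$. Hence $\nabla\psi$ is bounded by $C_1$ and is $C_1$-Lipschitz, for an absolute constant $C_1$. It follows that $\psi(y)+C_1(1-\|y\|^2)$ is concave and $3C_1$-Lipschitz on the unit ball. Put
\[
\bar f(x,y)=U(x)+\psi(y)+C_1(1-\|y\|^2)-3C_1\big\|y-h(\proj_\Omega(x/\nu))\big\|.
\]
This function is concave in $y$. Over the unit ball it is maximized at $y=h(\proj_\Omega(x/\nu))$, with value $U(x)+A(x)$. It is $O(Jd_0)$-Lipschitz in $x$ and $O(1)$-Lipschitz in $y$. After Eq.~\eqref{rescale}, these constants become $O(c_0d\epsilon)$ and $O(\iota^2\epsilon)$. Both are at most $L/2$, so Assumption~\ref{as:f} holds.

We now define the oracle. It returns the exact primal gradient where this exists, and zero elsewhere. The primal gradient does not involve $A$, so one free query suffices. The dual terms other than $\psi$ are known, and the oracle uses a fixed selection of their supergradients. For $y\in\NCal^\circ$, it estimates $\nabla\psi(y)$ by
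\[
\big(A(\nu\pi(y))+c_2\Gamma\xi\big)\nabla\theta(y)+\frac\beta p\,\theta(y)\,\nu\,D\pi(y)^\top\nabla A(\nu\pi(y)),\qquad p=(d_0\Gamma)^{-2},
\]
where $\xi\sim N(0,1)$ and $\beta\sim\mathrm{Bernoulli}(p)$ are independent. Outside $\NCal^\circ$ the estimate is zero. The estimate is unbiased, with variance
\[
O(c_2^2\Gamma^2+K^2\nu^2/p)=O(c_2^2\Gamma^2)\le\Gamma^2.
\]
After rescaling, the variance is at most $\sigma^2$.

The first term of the estimate is supplied by one noisy query. The second needs a full query, but only when $\beta=1$. So $N$ oracle calls can be simulated by at most $3N$ priced queries, with expected price at most $N((c_2\Gamma)^{-2}+pm^2)=O(N/\Gamma^2)$. If $N\le c2^Jm^2\Gamma^2$, Proposition~\ref{prop:price} bounds the success probability by $1/5$ on average over the keys, and hence for some choice of keys. Eq.~\eqref{count} gives the stated bound. \qed

\section{Exact Local Oracle}\label{app:exact}
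Let $N$ be the query budget in Theorem~\ref{thm:exact}, and let $\Omega=\BB(0,6\cdot2^J)$. With large absolute constants $C_2$ and $C_3$, set
\[
\Gamma=\frac{LD}{4\alpha},\qquad R=\lceil C_2d_0^3\iota\rceil,\qquad\Lambda=68KR\sqrt{d_0}.
\]
Since $d^{7/2}\le L/\epsilon$ and $c_0$ is small, we have $\Gamma\ge\Lambda$ and $100J\epsilon\Lambda\le L$.

The construction has levels $k=0,\dots,k_*$, with depths $\gamma_k=5\cdot4^{-k}$. Here $k_*=O(\iota)$ is the least integer with $\gamma_{k_*}\le1/m$. Put
\[
h_k=\frac{\gamma_k}\Lambda,\qquad n_k=\left\lfloor\frac{\Gamma^2}{128d_0(k_*+1)\gamma_k^2}\right\rfloor\ge1,\qquad s_k^2=\frac{\gamma_k^2}{C_3\iota},\qquad\eta=\frac{\gamma_{k_*}}{10}.
\]

\subsection{Construction}
\paragraph{Cubes.} For $j\in\{0,\dots,2d_0-1\}$, the cubes of level $k$ and color $j$ are those sets
\[
\mathsf C=u_{\mathsf C}+[0,(2d_0-1)h_k]^{d_0},\qquad u_{\mathsf C}\in h_k(j\mathbf1+2d_0\mathbb Z^{d_0}),
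\]
that meet $\Omega$. This is a standard cover from dimension theory. Each coordinate of a point falls in a gap for at most one color. So every $x\in\Omega$ lies in at least $d_0$ cubes of each level. Call a level-$k$ cube \emph{near} $x$ if $\dist(x,\mathsf C)<h_k/2$. Cubes of one color are at least $h_k$ apart, so at most $2d_0$ cubes of each level are near $x$.

\paragraph{Labels.} Fix $k\ge1$. For $u\in h_k\mathbb Z^{d_0}$, let $W_t(u)$ be the set of lattice points within $\ell_\infty$ distance $th_k$ of $u$, and let $W^\pm(u)=W_{R\pm10d_0}(u)$. Mark each lattice point independently with probability $p=1/|W^+\setminus W^-|$. Use independent marks for different levels. The \emph{label} $z_{\mathsf C}$ of a cube is the lexicographically first marked point of $W_R(u_{\mathsf C})$, or $u_{\mathsf C}$ if there is none.

We have $|W^+|/|W^-|\le\exp(40d_0^2/R)\le1+80d_0^2/R$. Thus $p|W^-|\ge C_2d_0\iota/80$. The number of lattice points within $\ell_\infty$ distance $h_k$ of $\Omega$ is $\exp(O(d_0(\iota+\log C_2)))$. For large $C_2$, a union bound shows that with probability at least $0.99$,
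\begin{equation}\label{marks}
W^-(u)\text{ contains a marked point, for all such $u$ and all levels $k\ge1$.}
\end{equation}

\paragraph{Pieces.} Draw independent variables $\xi_{k,u}\sim N(0,s_k^2)$. Give the cubes the heights
\[
\beta_{\mathsf C}=0\quad(k=0),\qquad\beta_{\mathsf C}=A(z_{\mathsf C})+[\xi_{k,z_{\mathsf C}}]_{-\gamma_k/2}^{\gamma_k/2}\quad(k\ge1).
\]
Since $17K(R+2d_0)\sqrt{d_0}\,h_k\le\gamma_k/2$, we have $|\beta_{\mathsf C}-A|\le\gamma_k$ on $\mathsf C$. Each level-$k$ cube carries $n_k$ \emph{pieces}. A piece $i$ on $\mathsf C$ is the function $b_i(x)+\lambda_i(y)$, where
\[
b_i(x)=\beta_{\mathsf C}-2\gamma_k+10\Lambda\dist(x,\mathsf C),\qquad\lambda_i(y)=\Gamma\langle e_i,y\rangle+\zeta_i.
\]
The $e_i$ are uniform on the unit sphere of $\br^n$, the $\zeta_i$ are uniform on $[0,\eta/2]$, and all are independent. Since $A$ is $\Lambda$-Lipschitz, a level-$k$ piece satisfies
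\begin{equation}\label{depth}
\begin{aligned}
b_i(x)&\ge A(x)-3\gamma_k&&\text{for all }x,\\
b_i(x)&\le A(x)-\gamma_k&&\text{if }x\in\mathsf C,\\
b_i(x)&\ge A(x)+\gamma_k&&\text{if $\mathsf C$ is not near }x.
\end{aligned}
\end{equation}
Let $\mathcal I$ be the finite set of all pieces, so that $\log|\mathcal I|=O(d_0\iota)$. Take $n=\lceil CN(\Gamma/\eta)^4\log|\mathcal I|\rceil$ and define
\[
g(x,y)=\min\Big\{A(x),\ \min_{i\in\mathcal I}\big(b_i(x)+\lambda_i(y)\big)\Big\},\qquad\bar f(x,y)=U(x)+g(\proj_\Omega x,y).
\]
The function $\bar f$ is concave and $\Gamma$-Lipschitz in $y$, and $11\Lambda$-Lipschitz in $x$. After Eq.~\eqref{rescale}, both constants are at most $L/2$.

\begin{lemma}\label{lem:valid}
With probability at least $0.99$, we have $\max_{\|y\|\le1}\bar f(x,y)=U(x)+A(x)$ for all $x$.
\end{lemma}
\begin{proof}
For a fixed $y$ in the unit ball, $\PP(|\langle e_i,y\rangle|>t)\le2e^{-nt^2/2}$. So with probability at least $0.99$, we have $|\langle e_i,e_j\rangle|\le\eta^2/\Gamma^2$ for all $i\ne j$. Assume this holds, and fix $x\in\Omega$.

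Let $a_i=4\gamma_k$ for each level-$k$ piece whose cube is near $x$, and $a_i=0$ for all other pieces. The choice of $n_k$ gives $\sum a_i^2\le\Gamma^2/4$. Each nonzero $a_i$ is at least $40\eta$, so $\sum a_i\le\Gamma^2/(160\eta)$. The point $y=\Gamma^{-1}\sum a_ie_i$ therefore satisfies $\|y\|\le1$ and $\lambda_i(y)\ge a_i-\eta$ for every $i$. By Eq.~\eqref{depth}, every piece exceeds $A(x)$ at this point, so $g(x,y)=A(x)$. The claim follows because $g\le A$ and $A\circ\proj_\Omega=A$.
\end{proof}

\subsection{Simulation}
The germ of $\bar f$ at $(x,y)$ is determined by the germ of $U$ at $x$ and that of $g$ at $(\proj_\Omega x,y)$. The first is supplied by a free query. So we only need to answer queries to $g$ with $x\in\Omega$.

Call a term of the minimum defining $g$ \emph{active} if it attains that minimum at the query point. The germs of the active terms determine the germ of $g$. A piece is \emph{revealed} if it was active at an earlier query, and \emph{hidden} otherwise.

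\begin{lemma}\label{lem:hidden}
With probability at least $0.99$, the following holds at each of the $N$ queries $(x_t,y_t)$: every hidden piece satisfies $|\lambda_i(y_t)|\le\eta$, and at most one hidden piece is active.
\end{lemma}
\begin{proof}
Condition on all randomness except $(\lambda_i)$. If the property first fails at time $t$, each earlier query revealed at most one piece. Record these pieces in a sequence $\omega\in(\mathcal I\cup\{\emptyset\})^{t-1}$.

For any fixed $\omega$, rerun the algorithm, answering query $t'$ with the minimum of $A$ and the pieces among $\omega_1,\dots,\omega_{t'}$. The $t$th query of this rerun is independent of the $\lambda_i$ with $i\notin\omega$. It equals the true query when $\omega$ is the true sequence. At this query, two pieces outside $\omega$ tie with probability zero, because the $\zeta_i$ have densities. Each piece outside $\omega$ has $|\lambda_i|>\eta$ with probability at most $2\exp(-n\eta^2/(8\Gamma^2))$. A union bound over the at most $N(|\mathcal I|+1)^N$ choices of $(t,\omega,i)$ completes the proof.
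\end{proof}

Regard the term $A$ as level $k_*+1$. Say that level $k\ge1$ is \emph{open} at $x$ if all pieces of level $k-1$ whose cubes contain $x$ are revealed. Level $0$ is always open.

\begin{lemma}\label{lem:list}
On the event of Lemma~\ref{lem:hidden}, every term active at a query $(x,y)$ belongs to the following list:
\begin{enumerate}
\item the revealed pieces;
\item the pieces whose level is open at $x$ and whose cube is near $x$;
\item the term $A$, if level $k_*+1$ is open at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Eq.~\eqref{depth}. A hidden piece whose cube is not near $x$ exceeds $A(x)$. If level $k$ is not open, some hidden piece of level $k-1$ has value at most $A(x)-\gamma_{k-1}+\eta$. This is less than $A(x)$. For $k\le k_*$, it is also less than $A(x)-3\gamma_k-\eta$, which bounds every hidden piece of level $k$ from below.
\end{proof}

\begin{lemma}\label{lem:sim}
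There is an algorithm for the priced oracle that has the same output as the given algorithm with probability at least $0.97$. Its expected number of queries is $O(\iota N)$, and its expected price is $O(\iota^3N/\Gamma^2)$.
\end{lemma}
\begin{proof}
\emph{The simulator.} It draws the marks and the $\lambda_i$ itself, and it inspects a mark only when stated below. It keeps a set of \emph{sites} for each level $k\ge1$. On a query $(x,y)$, it examines each level $k\ge1$ that is open at $x$. If no level-$k$ site is within $\ell_\infty$ distance $2d_0h_{k-1}$ of $x$, it makes $x$ a level-$k$ site and acts as follows.
\begin{itemize}
\item If $k=k_*+1$, it makes a full query at $x$.
\item If $k\le k_*$, let $u\in h_k\mathbb Z^{d_0}$ be a lattice point nearest to $x$. It scans $W^+(u)$ in lexicographic order, up to the first marked point in $W^-(u)$. At each marked point that it finds for the first time, it makes a noisy query with variance $s_k^2$. The answer serves as the height of all level-$k$ cubes with that label.
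\end{itemize}

Every open level now has a site within $\ell_\infty$ distance $2d_0h_{k-1}$ of $x$. For $k=k_*+1$, this gives the germ of $A$ at $x$, since $2d_0^{3/2}h_{k_*}<\delta_0$. For $k\le k_*$, let $u$ be the lattice point of that site, and recall that $h_{k-1}=4h_k$. Any level-$k$ cube near $x$ has $\|u_{\mathsf C}-u\|_\infty\le10d_0h_k$. Hence
\[
W^-(u)\subseteq W_R(u_{\mathsf C})\subseteq W^+(u),
\]
and the scan has determined the label and height of this cube.

The simulator thus knows every term in the list of Lemma~\ref{lem:list}. It answers with the germ of their minimum and updates the revealed pieces. It aborts if a scan finds no marked point in $W^-(u)$, or if two hidden pieces attain the minimum.

\emph{The price.} Two level-$k$ sites never lie in the same cube of level $k-1$. Each site therefore accounts for at least $d_0n_{k-1}$ revealed pieces of its own. At most $N$ pieces are revealed, so the number of level-$k$ sites is at most
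\[
\frac N{d_0n_{k-1}}\le\frac{256(k_*+1)\gamma_{k-1}^2N}{\Gamma^2}.
\]
Given the past of the simulation, the unscanned lattice points are still marked independently with probability $p$. A scan finds at most one marked point in $W^-(u)$. In expectation, it finds at most $p|W^+\setminus W^-|=1$ new marked points outside $W^-(u)$. So each scan makes at most two noisy queries in expectation, however its site was chosen. The expected price is at most
\[
\frac{256(k_*+1)N}{\Gamma^2}\left(\sum_{k=1}^{k_*}\frac{2\gamma_{k-1}^2}{s_k^2}+\gamma_{k_*}^2m^2\right)=O\left(\frac{\iota^3N}{\Gamma^2}\right).
\]
Each query creates at most one site per level, so the expected number of priced queries is $O(\iota N)$.

\emph{The coupling.} Each pair $(k,u)$ receives at most one noisy query, so we may take its noise to be $\xi_{k,u}$. Each such variable is fresh when it is first used. The probability that some used variable exceeds $\gamma_k/2$ in absolute value is therefore at most $O(\iota N)e^{-C_3\iota/8}\le0.01$. Suppose that this does not happen, and that Eq.~\eqref{marks} and the event of Lemma~\ref{lem:hidden} hold. Then the simulated heights are the true ones. By Lemma~\ref{lem:list} and induction on the queries, the simulator never aborts and gives the true answers.
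\end{proof}

\paragraph{Proof of Theorem~\ref{thm:exact}.} By Eq.~\eqref{count}, the budget satisfies $N\le c'2^Jm^2\Gamma^2/\iota^3$, where $c'$ can be made arbitrarily small by the choice of $c$. By Lemma~\ref{lem:sim} and Proposition~\ref{prop:price}, the rescaled output satisfies $\rho_Q\le1/2$ with probability at most $0.23$.

On the event of Lemma~\ref{lem:valid}, the function in Eq.~\eqref{rescale} satisfies Assumption~\ref{as:f}, and $\rho_Q\le1/2$ is necessary for $(\delta,\epsilon)$-stationarity. Conditioned on that event, the success probability is at most $0.23/0.99<1/4$. Hence some instance satisfying Assumption~\ref{as:f} has success probability at most $1/4$. The chosen $n$ is polynomial in the stated parameters. \qed

\end{document}
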